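# A SERIES TEST FOR THE STRONG CONVERGENCE OF ε_n-MINIMISERS BASED ON I.I.D. SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider objective functions that are means or U-statistics of an i.i.d. sample, with an arbitrary Borel loss. Let $R_n$ be the largest error of a parameter whose objective value exceeds that of a fixed reference parameter by at most $\varepsilon_n$, where $\{\varepsilon_n\}$ is deterministic and nonincreasing. This quantity bounds the error of every $\varepsilon_n$-minimiser. We prove that $R_n\to0$ almost surely if and only if $\sum_n n^{-1}\mathbb P\{R_n>r\}<\infty$ for all $r>0$. Series of the same form give the exact value of $\limsup R_n/r_n$ for every regularly varying $\{r_n\}$. No compactness, semicontinuity, moment or entropy condition is imposed. The test can fail for 1-dependent samples.

*Key words and phrases:* Strong convergence, M-estimators, epi-convergence, Spitzer series, maximal inequality, law of the iterated logarithm.

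## 1. Introduction

The aim of this paper is to find exact conditions and exact rates for the almost sure convergence of approximate solutions of minimisation problems. We treat i.i.d. samples and objective functions that are sample means or U-statistics. Our conditions involve only probabilities at fixed sample sizes.

Lachout, Liebscher and Vogel (2005, Theorem 2.1) showed that $\varepsilon_n$-minimisers of random functions $f_n$ approach the set $\Psi$ of minimisers of a limit function $f$. They assume a compactness condition, a lower approximation of $f$ outside $\Psi$, and an upper approximation at one point of $\Psi$. The approximation hypotheses are themselves almost sure limit statements. For integral functionals they are verified by means of lower semicontinuity and integrable lower bounds, in the tradition of Wald (1949) and Hess (1996). Other sufficient conditions are due to Huber (1967) and Dudley (1998).

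The closest necessary and sufficient conditions are those of Perlman (1972), Zaman (1991) and Hoffmann-Jørgensen (1992). They require integrability of infima of the loss, or of finite sums of losses. Vapnik and Chervonenkis (1991) treat bounded losses, and Liese and Vajda (1995) treat weak consistency.

Almost sure rates have been obtained under structural assumptions, for instance by Arcones (1994) and Schreuder *et al.* (2020). Manole and Ramdas (2023) derive time-uniform bounds for convex functionals of the empirical measure from reverse submartingales and moment bounds. The general-purpose method is a union bound over all $n$, which costs a factor $\log n$ (see van der Laan (2026)).

Our test is modelled on Spitzer's (1956) criterion for a real random walk to stay eventually positive. For norms of sums, series of this type occur in Davis (1968) and Einmahl and Li (2008), and Montgomery-Smith (1993) compares tails at different sample sizes at the price of a constant factor in the threshold. The error of an M-estimator is not the norm of a sum, and we need a comparison that leaves the threshold unchanged. We obtain it by drawing random subsamples. The resulting test, which to our knowledge is new, has the following features:

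(i) It is necessary and sufficient for the consistency of all estimators that are, up to $\varepsilon_n$, as good as a fixed reference parameter. The loss need only be Borel, and the model need not be identifiable.

(ii) It applies to each prescribed nonincreasing tolerance, including $\varepsilon_n=0$, and does not require a well separated minimum.

(iii) It determines the almost sure rate of the worst such estimator, including the constant.

(iv) It characterises the lower approximation hypothesis of Lachout *et al.* (2005) for the objective functions considered here.

The theorem of Lachout *et al.* (2005) also covers dependent samples. Ours does not, and Example 1 shows that it cannot without further assumptions.

Section 2 contains the test and its consequences for $\varepsilon_n$-minimisers. Section 3 deals with laws of the iterated logarithm and Section 4 with discrete parameters. An inequality for random subsets is proved in the Appendix.

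## 2. General theory

Let $X_1,X_2,\dots$ be i.i.d. random variables on a complete probability space, with law $P$ on a Polish space $E$. Let $\Theta$ be a Borel subset of a Polish space with metric $d$. Fix $q\ge1$ and a Borel function $\varphi:\Theta\times E^q\to\mathbb R\cup\{+\infty\}$ that is symmetric in its last $q$ arguments. For $n\ge q$ put

$$f_n(\theta)=\binom nq^{-1}\sum_{i_1<\dots<i_q\le n}\varphi(\theta,X_{i_1},\dots,X_{i_q}).$$

The case $q=1$ is ordinary M-estimation. Write $m_n(B)=\inf_Bf_n$ and $m_n=m_n(\Theta)$. A point $\theta$ is an *$\varepsilon_n$-minimiser* if $f_n(\theta)\le m_n+\varepsilon_n$.

We fix a reference parameter $\bar\theta$ such that $\varphi(\bar\theta,\cdot)$ is real valued, and a Borel function $D:\Theta\to[0,\infty)$ that measures the error. The main example is $D(\theta)=d(\theta,\Psi)$ with $\bar\theta\in\Psi$. Let $\{\varepsilon_n\}$ be a deterministic, nonnegative and nonincreasing sequence.

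DEFINITION 2.1. The *maximal error* at sample size $n$ is

$$R_n=\sup\{D(\theta):f_n(\theta)\le f_n(\bar\theta)+\varepsilon_n\}.$$

Every $\varepsilon_n$-minimiser $\hat\theta_n$ satisfies $D(\hat\theta_n)\le R_n$. The comparison with a reference parameter goes back to Wald (1949, Theorem 2).

The set of samples with $R_n>r$ is the projection of a Borel set, so it is universally measurable. The same holds for $m_n(B)<c$ when $B$ is Borel. We call an event *symmetric of order $n$* if it is defined by a permutation invariant, universally measurable condition on $X_1,\dots,X_n$. Both events above are of this kind.

LEMMA 2.1. *For $1<\lambda\le\Lambda<\infty$ there is a constant $C$, depending only on $q,\lambda,\Lambda$, such that for all $k\ge q$ and $r\ge0$,*

$$\mathbb P\Big\{\max_{\lambda k\le n\le\Lambda k}R_n>r\Big\}\le C\,\mathbb P\{R_k>r\}.\tag{2.1}$$

*For $q=1$, $\lambda=2$ and $\Lambda=4$ one can take $C=160$.*

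PROOF. Let $A\subset E^k$ be the set of samples for which $R_k>r$. For $n\ge k$, let $U_n$ be the proportion of $k$-element sets $S\subset\{1,\dots,n\}$ with $(X_i)_{i\in S}\in A$. Then $U_n$ is the conditional probability of $\{R_k>r\}$ given the events that are invariant under permutations of the first $n$ observations. Hence $\{U_n\}$ is a nonnegative reverse martingale with mean $\mathbb P\{R_k>r\}$.

Fix $n\in[\lambda k,\Lambda k]$ and a sample with $R_n>r$. There is a $\theta$ with $D(\theta)>r$ and $f_n(\theta)-f_n(\bar\theta)\le\varepsilon_n$. In particular, all terms of $f_n(\theta)$ are finite. Choose a $k$-element set $S\subset\{1,\dots,n\}$ uniformly at random, and let $f_S$ be the objective function of the subsample $(X_i)_{i\in S}$. The variable

$$F(S)=f_S(\theta)-f_S(\bar\theta)$$

has mean $f_n(\theta)-f_n(\bar\theta)\le\varepsilon_n\le\varepsilon_k$.

Lemma A.1, with $\tau=\min\{1/\Lambda,1-1/\lambda\}$, shows that $F(S)\le\varepsilon_k$ for a proportion at least $\gamma=\gamma(q,\tau)$ of the sets $S$. Each of these subsamples belongs to $A$, because of the same $\theta$. Thus $R_n>r$ implies $U_n\ge\gamma$, and Doob's inequality gives (2.1) with $C=1/\gamma$. Finally, $\gamma(1,1/4)=1/160$. □

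The next lemma rests on a known variance inequality for symmetric statistics (cf. Efron and Stein (1981), Dembo *et al.* (2001)), whose short proof we include.

LEMMA 2.2. *For each $n$ let $A_n$ be symmetric of order $n$.*

(a) *Let $n_1<n_2<\cdots$ satisfy*

$$K:=\sup_i\sum_j\Big(\frac{\min\{n_i,n_j\}}{\max\{n_i,n_j\}}\Big)^{1/2}<\infty,$$

*and put $s=\sum_j\mathbb P(A_{n_j})$. If $s<\infty$, then $\mathbb P(\bigcup_jA_{n_j})\ge s/(s+K)$. If $s=\infty$, then almost surely infinitely many $A_{n_j}$ occur.*

(b) *If $\sum_nn^{-1}\mathbb P(A_n)=\infty$, then almost surely infinitely many $A_n$ occur.*

PROOF. (a) Let $w$ be a bounded symmetric function of $X_1,\dots,X_n$. Its Hoeffding decomposition $w-\mathbb Ew=\sum_{I\ne\emptyset}w_I$ is orthogonal, and $\mathbb Ew_I^2$ depends only on $|I|$. Conditioning on $X_1,\dots,X_k$ retains the terms with $I\subset\{1,\dots,k\}$. Since $\binom kl\le\frac kn\binom nl$ for $l\ge1$,

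$$\operatorname{Var}\mathbb E(w\mid X_1,\dots,X_k)\le\frac kn\operatorname{Var}w.$$

By the Cauchy–Schwarz inequality, for $k\le n$,

$$\operatorname{Cov}(1_{A_k},1_{A_n})\le\Big(\frac kn\Big)^{1/2}\frac{\mathbb P(A_k)+\mathbb P(A_n)}2.$$

Therefore $W=\sum_{j\le J}1_{A_{n_j}}$ satisfies $\operatorname{Var}W\le K\,\mathbb EW$, and

$$\mathbb P\{W>0\}\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{\mathbb EW}{\mathbb EW+K}$$

whenever $\mathbb EW>0$. Let $J\to\infty$. If $s=\infty$, apply this to every tail of $\{n_j\}$.

(b) Let $n_j$ maximise $\mathbb P(A_n)$ over $2^j\le n<2^{j+1}$. The sum of $1/n$ over this block is at most 1, so $\sum_j\mathbb P(A_{n_j})=\infty$. Moreover, $n_i/n_j\le2^{1-(j-i)}$ for $i<j$, so (a) applies. □

CONDITION $\mathcal R$. The numbers $r_n$ are positive, and for each $\delta>0$ there are $\lambda>1$ and $k_0$ such that $r_k\le(1+\delta)r_n$ whenever $k_0\le k\le n\le\lambda k$.

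Every regularly varying sequence and every nondecreasing positive sequence satisfies this condition. We now state the main result.

THEOREM 2.1. *In the setting of this section the following statements hold.*

(a) *Let $r\ge0$, and let $\{n_j\}$ satisfy $1<\inf_jn_{j+1}/n_j\le\sup_jn_{j+1}/n_j<\infty$. Each of the conditions*

$$\sum_n\frac1n\,\mathbb P\{R_n>r\}<\infty,\tag{2.2}$$

$$\sum_j\mathbb P\{R_{n_j}>r\}<\infty\tag{2.3}$$

*is necessary and sufficient for having, almost surely, $R_n\le r$ for all large $n$. If they fail, then almost surely $R_n>r$ infinitely often. In particular, $R_n\to0$ a.s. if and only if* (2.2) *holds for every $r>0$.*

(b) *If $\{r_n\}$ satisfies Condition $\mathcal R$, then, with $\inf\emptyset=\infty$,*

$$\limsup_{n\to\infty}\frac{R_n}{r_n}=\inf\Big\{c>0:\sum_n\frac1n\,\mathbb P\{R_n>cr_n\}<\infty\Big\}\qquad a.s.\tag{2.4}$$

(c) *Suppose that* (2.2) *holds, and put $s_k=\sum_{j\ge0}\mathbb P\{R_{2^jk}>r\}$. Then for every $k\ge q$,*

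$$\frac{s_{2k}}{s_{2k}+6}\le\mathbb P\Big\{\sup_{n\ge2k}R_n>r\Big\}\le C_qs_k,$$

*where $C_q$ depends only on $q$, and $C_1=160$.*

*Remark 1.* If $q=1$, $\varepsilon_n=0$ and $\Theta$ has two points, then (2.2) is Spitzer's criterion for the random walk $n(f_n(\theta)-f_n(\bar\theta))$.

*Remark 2.* By (a), a bound $\mathbb P\{R_n>r\}=O((\log n)^{-1-\delta})$ for each $r>0$, with some $\delta>0$, already gives strong consistency of all $\varepsilon_n$-minimisers. By (a) and Lemma 2.2, almost sure convergence of $R_n$ to zero along $n=2^j$ implies convergence along the whole sequence.

*Remark 3.* Suppose that $\mathbb P\{R_n>t\delta_n\}\le C\exp(-at^\beta)$ for all large $t$ and $n$, where $a,\beta>0$ and $\{\delta_n\}$ is regularly varying. Then (b) gives

$$\limsup_{n\to\infty}\frac{R_n}{\delta_n(\log\log n)^{1/\beta}}\le a^{-1/\beta}\qquad\text{a.s.}$$

A union bound over all $n$ would give $\log n$ in place of $\log\log n$.

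*Remark 4.* Condition (2.2) is also necessary if the consistency of $\varepsilon_n$-minimisers is to be inherited by submodels. Consider the fixed submodel $\{\bar\theta\}\cup\{D>r\}$, and let $\varepsilon_n>0$. Whenever $R_n>r$, this submodel has an $\varepsilon_n$-minimiser with $D>r$, or the infimum of $f_n$ over it is $-\infty$.

PROOF. We first establish the following claim. If $t_n\ge0$, $\sum_nn^{-1}\mathbb P\{R_n>t_n\}<\infty$ and $\lambda>1$, then almost surely

$$R_n\le\max\{t_k:\lambda^{-3}n\le k\le n\}\qquad\text{for all large }n.\tag{2.5}$$

For large $j$, let $k_j$ minimise $\mathbb P\{R_k>t_k\}$ over the integers in $[\lambda^j,\lambda^{j+1})$. The sum of $1/k$ over this block tends to $\log\lambda>0$. Hence $\sum_j\mathbb P\{R_{k_j}>t_{k_j}\}<\infty$. For $n\in[\lambda^{j+2},\lambda^{j+3})$ we have $\lambda k_j\le n\le\lambda^3k_j$, so Lemma 2.1 yields

$$\sum_j\mathbb P\Big\{\max_{\lambda^{j+2}\le n<\lambda^{j+3}}R_n>t_{k_j}\Big\}<\infty.$$

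The Borel–Cantelli lemma gives (2.5).

(a) If (2.2) or (2.3) fails, then Lemma 2.2 shows that almost surely $R_n>r$ infinitely often. Sufficiency of (2.2) follows from (2.5) with $t_n=r$. If (2.3) holds, apply Lemma 2.1 with $k=n_j$, $\lambda=2$ and $\Lambda=2\sup_in_{i+1}/n_i$. We obtain

$$\sum_j\mathbb P\Big\{\max_{2n_j\le n\le2n_{j+1}}R_n>r\Big\}<\infty,$$

and the Borel–Cantelli lemma applies again.

(b) Let $c^*$ denote the right-hand side of (2.4). For $0<c<c^*$ the series diverges, and Lemma 2.2(b) gives $\limsup R_n/r_n\ge c$ a.s. For $c>c^*$ it converges. Given $\delta>0$, use (2.5) with $t_n=cr_n$ and with $\lambda$ so close to 1 that Condition $\mathcal R$ applies with $\lambda^3$. This gives $\limsup R_n/r_n\le c(1+\delta)$ a.s. Now let $c\to c^*$ and $\delta\to0$ along sequences.

(c) The sums $s_k$ are finite by (a). For the upper bound, apply Lemma 2.1 with $\lambda=2$ and $\Lambda=4$ at each sample size $2^jk$, and add the results. For the lower bound, apply Lemma 2.2(a) with $n_j=2^jk$, $j\ge1$. Here $K\le1+2\sum_{l\ge1}2^{-l/2}<6$. □

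We turn to the formulation of Lachout *et al.* (2005), in which the tolerance is an arbitrary random null sequence. For a Borel set $B\subset\Theta$ define

$$\ell(B)=\sup\Big\{c\in\mathbb R:\sum_n\frac1n\,\mathbb P\{m_n(B)<c\}<\infty\Big\},$$

with $\sup\emptyset=-\infty$. Following these authors, we say that $\{f_n\}$ is a *lower semicontinuous approximation almost surely* to $f$ on a set $A$ if, with probability one, $\liminf f_n(\theta_n)\ge f(\theta)$ for all $\theta\in A$ and all sequences $\theta_n\to\theta$. Let $B(\theta,\rho)$ denote the open ball with centre $\theta$ and radius $\rho$.

COROLLARY 2.1. (a) *For each Borel set $B$, $\liminf m_n(B)=\ell(B)$ a.s. The sequence $\{f_n\}$ is a lower semicontinuous approximation almost surely to $f$ on $A$ if and only if*

$$f(\theta)\le\sup_{\rho>0}\ell(B(\theta,\rho))\qquad\text{for all }\theta\in A.$$

(b) *Suppose that $\limsup m_n\le m$ a.s. for some $m\in\mathbb R$, and that*

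$$\ell(\{D>r\})>m\qquad\text{for every }r>0.\tag{2.6}$$

*Then, with probability one, $D(\theta_n)\to0$ for every null sequence $\{\delta_n\}$ and every sequence $\{\theta_n\}$ of $\delta_n$-minimisers.*

(c) *Suppose that $\limsup m_n\le m$ a.s. for some $m\in\mathbb R$. Then $m_n\to m$ a.s. if and only if $\ell(\Theta)\ge m$. In that case,* (2.6) *is also necessary for the conclusion of* (b).

PROOF. (a) For $c\in\mathbb R$, adjoin to $\Theta$ an isolated reference point with constant loss $c$. Take $D=1_B$ and $\varepsilon_n=0$. Then

$$\{m_n(B)<c\}\subset\{R_n>0\}\subset\{m_n(B)\le c\}.$$

By Theorem 2.1(a), almost surely $m_n(B)\ge c$ eventually if $c<\ell(B)$, and $m_n(B)\le c$ infinitely often if $c>\ell(B)$. This proves the first assertion.

Apply it to a countable base of $\Theta$. With probability one, for all $\theta$ simultaneously,

$$\sup_{\rho>0}\liminf_{n\to\infty}m_n(B(\theta,\rho))=\sup_{\rho>0}\ell(B(\theta,\rho)).$$

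The left-hand side is the infimum of $\liminf f_n(\theta_n)$ over all sequences $\theta_n\to\theta$. The second assertion follows.

(b) We have $\limsup f_n(\theta_n)\le m$. On the other hand, almost surely $\liminf m_n(\{D>r\})>m$ for all rational $r>0$. Hence $D(\theta_n)\le r$ eventually, for each such $r$.

(c) The first assertion follows from (a). Suppose that $m_n\to m$ a.s. and that $\ell(\{D>r\})\le m$ for some $r>0$. Since $m_n(\{D>r\})\ge m_n$, almost surely there are a subsequence and points $\theta_n$ along it with $D(\theta_n)>r$ and $f_n(\theta_n)\to m$. At the remaining large indices choose $n^{-1}$-minimisers. Then $\delta_n=f_n(\theta_n)-m_n\to0$, but $D(\theta_n)\not\to0$. □

*Remark 5.* The hypothesis $\limsup m_n\le m$ holds if $\varphi(\bar\theta,\cdot)$ is integrable with mean $m$. It also follows, with $m=\min f$, from the upper approximation assumed by Lachout *et al.* (2005). If $\Theta$ is compact and $D=d(\cdot,\Psi)$, their lower approximation implies (2.6). Indeed, by (a), each point of the compact set $\{D\ge r\}$ has a neighbourhood $V$ with $\ell(V)>m$, and finitely many such neighbourhoods cover the set. For our objective functions, Corollary 2.1 therefore contains the compact case of their Theorem 2.1.

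The next two examples mark the limits of Theorem 2.1.

*Example 1.* The test can fail for a stationary 1-dependent sample. Let $\xi_0,\xi_1,\dots$ be i.i.d. and nonnegative, with $\mathbb E\xi_0=\infty$ and $\mathbb E\log(1+\xi_0)<\infty$. Put $X_i=(\xi_{i-1},\xi_i)$, $\Theta=\{0,1\}$, $\bar\theta=0$, $D(\theta)=\theta$ and $\varepsilon_n=0$. Define

$$\varphi(0,\cdot)=0,\qquad\varphi(1,(x,y))=1+x-y.$$

Then $nf_n(1)=n+\xi_0-\xi_n$. Hence $\mathbb P\{R_n>0\}\le\mathbb P\{\xi_0\ge n\}$, and (2.2) holds. However, almost surely $\xi_n\ge2n$ infinitely often, so the minimiser equals 1 infinitely often.

*Example 2.* In general, $R_n$ cannot be replaced by the error of the exact minimiser. Let $P$ be uniform on $[0,1]$. Let $\Theta$ consist of the nonempty finite sets $T\subset[0,1]$ and a point $\bar\theta$ with zero loss. Put $\varphi(T,x)=-1/|T|$ for $x\in T$ and $\varphi(T,x)=+\infty$ otherwise. The unique minimiser is $\hat\theta_n=\{X_1,\dots,X_n\}$. Let $D(T)=1$ if $|T|$ is a power of 2, and $D=0$ elsewhere. Then $\sum_nn^{-1}\mathbb P\{D(\hat\theta_n)>0\}<\infty$, although almost surely $D(\hat\theta_n)=1$ infinitely often.

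## 3. M-estimators and the law of the iterated logarithm

Formula (2.4) reduces a law of the iterated logarithm to estimates at a single sample size. We illustrate this for $q=1$ and bounded loss differences. Put

$$\psi_\theta=\varphi(\theta,\cdot)-\varphi(\bar\theta,\cdot),\qquad\mu(\theta)=\int\psi_\theta\,\mathrm dP.$$

Assume that $\psi_\theta$ is bounded and $\mu(\theta)>0$ whenever $D(\theta)>0$. For such $\theta$ define $h_\theta=1-\psi_\theta/\mu(\theta)$, and let

$$v(r)=\sup_{D(\theta)>r}\operatorname{Var}h_\theta(X_1),\qquad b(r)=\sup_{D(\theta)>r}\|h_\theta\|_\infty.$$

Throughout this section we assume that each class $\{h_\theta:D(\theta)>r\}$, $r>0$, consists of pointwise limits of sequences from one of its countable subclasses.

THEOREM 3.1. *Suppose that $v$ is regularly varying at zero with index $-\beta<0$, and that $b(r)=o(v(r))$ as $r\to0$. Let $r_n\to0$ be regularly varying with $n/(2v(r_n))\sim\log\log n$. Assume that for every $c>0$,*

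$$\mathbb E\sup_{D(\theta)>cr_n}\Big|\frac1n\sum_{i=1}^nh_\theta(X_i)\Big|\to0\qquad\text{and}\qquad\sup_{D(\theta)>cr_n}\frac{\varepsilon_n}{\mu(\theta)}\to0.\tag{3.1}$$

*Then $\limsup R_n/r_n=1$ a.s.*

PROOF. Fix $c>0$. Write $v=v(cr_n)$, $b=b(cr_n)$ and

$$Z=\sup_{D(\theta)>cr_n}\sum_{i=1}^nh_\theta(X_i).$$

Then $n/(2v)\sim c^\beta\log\log n$, $b=o(v)$ and $\mathbb EZ=o(n)$. The inequality $f_n(\theta)\le f_n(\bar\theta)+\varepsilon_n$ is equivalent to

$$\sum_{i=1}^nh_\theta(X_i)\ge n\big(1-\varepsilon_n/\mu(\theta)\big).\tag{3.2}$$

The functions $h_\theta$ are centred, so the inequality of Bousquet (2002) gives, for $t>0$,

$$\mathbb P\{Z\ge\mathbb EZ+t\}\le\exp\Big(-\frac{t^2}{2nv+4b\,\mathbb EZ+2bt/3}\Big).$$

By (3.1) and (3.2), we may use it with $t=n(1-o(1))$ to obtain

$$\mathbb P\{R_n>cr_n\}\le\exp\big(-(1+o(1))\,n/(2v)\big).$$

For the reverse bound, choose $\theta_n$ with $D(\theta_n)>cr_n$ and $\operatorname{Var}h_{\theta_n}(X_1)\sim v$. We use Kolmogorov's lower bound (Ledoux and Talagrand (1991), Lemma 8.1): a sum of independent centred variables, each bounded by $b$ and with total variance $s^2$, exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/(2s^2))$ when $t/s\to\infty$ and $tb/s^2\to0$. These conditions hold for $\sum_ih_{\theta_n}(X_i)$ with $t=n$. In view of (3.2), we conclude that

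$$\mathbb P\{R_n>cr_n\}=(\log n)^{-c^\beta+o(1)}.$$

The series in (2.4) thus converges for $c>1$ and diverges for $c<1$. □

*Example 3.* We consider cube root asymptotics of the kind studied by Kim and Pollard (1990). Let $\bar\theta$ be an interior point of $\Theta\subset\mathbb R^p$, and let $D(\theta)=|\theta-\bar\theta|$. Suppose that $\{\psi_\theta\}$ is a uniformly bounded VC-subgraph class, that $\inf_{D>r}\mu>0$ for every $r>0$, and that $\int\sup_{D(\theta)\le r}\psi_\theta^2\,\mathrm dP=O(r)$. Assume further that, as $u\to0$,

$$\mu(\bar\theta+u)=\tfrac12u^TVu+o(|u|^2),\qquad\operatorname{Var}\psi_{\bar\theta+u}(X_1)=H(u)+o(|u|).$$

Here $V$ is positive definite, and $H$ is continuous, positively homogeneous of degree one and not identically zero. Put

$$\kappa=\max_{|u|=1}\frac{8H(u)}{(u^TVu)^2},\qquad r_n=\Big(\frac{\kappa\log\log n}n\Big)^{1/3}.$$

Then $v(r)\sim\kappa/(2r^3)$ and $b(r)=O(r^{-2})$.

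We apply Theorem 2.14.1 of van der Vaart and Wellner (1996), which for VC-subgraph classes bounds the expected supremum of the empirical process by a constant times the $L^2$ norm of the envelope. A shell $\rho<D\le2\rho$ near $\bar\theta$ contributes $O((n\rho^3)^{-1/2})$ to the expectation in (3.1). The complement of a fixed neighbourhood contributes $O(n^{-1/2})$. Summation over dyadic shells gives $O((nr_n^3)^{-1/2})=o(1)$. Hence, if $\varepsilon_n=o(r_n^2)$,

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}R_n=\kappa^{1/3}\qquad\text{a.s.}$$

The constant is exact for $R_n$ and is an upper bound for each $\varepsilon_n$-minimiser. Arcones (1994) obtained laws of the iterated logarithm for cube root estimators from functional limit theorems.

## 4. M-estimation with a discrete parameter

In selection problems one wants the estimator to equal $\bar\theta$ from some sample size on. Here the test is exact for the $\varepsilon_n$-minimisers themselves. We return to the general setting of Section 2. Let $\pi_n$ be the probability that the set of $\varepsilon_n$-minimisers differs from $\{\bar\theta\}$.

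COROLLARY 4.1. *Almost surely $\bar\theta$ is the unique $\varepsilon_n$-minimiser for all large $n$ if and only if $\sum_n\pi_n/n<\infty$. This is equivalent to* $\sum_j\pi_{n_j}<\infty$ *for any sequence $\{n_j\}$ as in Theorem* 2.1(a).

PROOF. Take $D(\theta)=1$ for $\theta\ne\bar\theta$ and $D(\bar\theta)=0$. If $R_n=0$, then $\bar\theta$ is the unique $\varepsilon_n$-minimiser. Conversely, suppose that it is. No other point has a smaller objective value, since such a point would also be an $\varepsilon_n$-minimiser. Hence $m_n=f_n(\bar\theta)$ and $R_n=0$. Now apply Theorem 2.1(a) with $r=0$. □

In both examples below, $q=1$, $\Theta=\{0,1,2,\dots\}$, $\bar\theta=0$ and $\varphi(0,\cdot)=0$.

*Example 4.* Let $P$ be any product measure on $\mathbb R^{\mathbb N}$, and let $\varphi(k,x)=x_k$. The variables $f_n(k)$, $k\ge1$, are independent. Hence $\pi_n$ lies between $1-e^{-1}$ times and one times $\min\{1,\sum_k\mathbb P\{f_n(k)\le\varepsilon_n\}\}$. The selection is therefore almost surely eventually correct if and only if

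$$\sum_j\min\Big\{1,\sum_{k\ge1}\mathbb P\{f_{2^j}(k)\le\varepsilon_{2^j}\}\Big\}<\infty.$$

This criterion involves only one-dimensional distributions and needs no moments.

*Example 5.* Let $E=\mathbb Z$ and $0<a_k\le1$. For $k\ge1$ put $P(\{k\})=4^{-k}$ and $P(\{-k\})=a_k4^{-k}$, and place the remaining mass at zero. Take $\varepsilon_n=0$ and

$$\varphi(k,x)=\begin{cases}+\infty&\text{for }x=k,\\-4^k/a_k&\text{for }x=-k,\\1/k&\text{otherwise.}\end{cases}$$

We can have $f_n(k)\le0$ only if the sample contains $-k$ and does not contain $k$. Consequently,

$$\pi_n\le\sum_kna_k4^{-k}(1-4^{-k})^{n-1},\qquad\sum_n\frac{\pi_n}n\le\sum_ka_k.$$

For $n=4^k$, the sample contains $-k$ exactly once and misses $k$ with probability at least $a_k(1-2/n)^{n-1}$. On this event $f_n(k)<0$. Hence $\pi_{4^k}$ is at least a positive constant times $a_k$. By Corollary 4.1, the exact minimiser is strongly consistent if and only if $\sum_ka_k<\infty$.

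The integrability assumptions of the earlier exact criteria fail here. Indeed, the disjoint events $\{X_1=-k,\ X_2=\dots=X_n=0\}$ show that the negative part of $m_n$ has infinite mean for every $n$. Moreover, $\inf_{k\ge1}f_n(k)\le f_n(0)$ for every $n$, so the empirical minimum is never well separated.

## Appendix

The following lemma is related to the problem of Manickam and Singhi (1988) on the number of subsets with nonnegative sum. We need only a positive lower bound, which the standard fourth moment method provides.

LEMMA A.1. *Let $0<\tau\le1/2$, $k\ge q$ and $\tau n\le k\le(1-\tau)n$. Let $S$ be a uniformly distributed $k$-element subset of $\{1,\dots,n\}$, and let*

$$F(S)=\sum_{I\subset S,\ |I|=q}a_I$$

*with real coefficients $a_I$. Then $\mathbb P\{F\le\mathbb EF\}\ge\gamma(q,\tau)$, where $\gamma(q,\tau)>0$ depends only on $q$ and $\tau$. One can take $\gamma(1,\tau)=\tau/40$.*

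PROOF. Put $G=F-\mathbb EF$. We may assume that $G$ is not identically zero. By Hölder's inequality and $\mathbb EG=0$,

$$\frac{\|G\|_2^3}{\|G\|_4^2}\le\|G\|_1=2\,\mathbb EG^-\le2\|G\|_2\,\mathbb P\{G<0\}^{1/2}.$$

Thus

$$\mathbb P\{G<0\}\ge\frac{(\mathbb EG^2)^2}{4\,\mathbb EG^4}.\tag{A.1}$$

*Case $q=1$.* Centre the coefficients, and put $\mu_l=n^{-1}\sum_ia_i^l$ and $s=\min\{k,n-k\}$. Passing to the complement of $S$ if necessary, $\pm G$ is the sum of $s$ coefficients drawn without replacement. Therefore

$$\mathbb EG^2=s\mu_2\,\frac{n-s}{n-1}\ge\frac{s\mu_2}2.$$

The expectation of a convex function of such a sum is at most its value for sampling with replacement (Hoeffding (1963), Theorem 4). Since $\mu_4\le n\mu_2^2$,

$$\mathbb EG^4\le s\mu_4+3s^2\mu_2^2\le(sn+3s^2)\mu_2^2.$$

Hence $\mathbb EG^4/(\mathbb EG^2)^2\le4n/s+12\le10n/s\le10/\tau$, and (A.1) gives the assertion.

*Case $q\ge2$.* We use the known hypercontractivity of the Bernoulli–Laplace model. Its generator is

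$$LG(S)=\frac1{k(n-k)}\sum_{i\in S,\ j\notin S}\Big(G\big((S\setminus\{i\})\cup\{j\}\big)-G(S)\Big).$$

Three published facts are needed.

(i) The eigenvalues of $-L$ are $l(n+1-l)/(k(n-k))$ for $0\le l\le\min\{k,n-k\}$. Polynomials of degree at most $q$ in the indicators $1_{\{i\in S\}}$ lie in the sum of the eigenspaces with $l\le q$ (cf. Diaconis and Shahshahani (1987)).

(ii) The logarithmic Sobolev constant $\alpha$ of $L$ satisfies

$$\frac1\alpha\le C_0\,\frac{k(n-k)}n\log\frac{n^2}{k(n-k)}$$

with a universal constant $C_0$ (Lee and Yau (1998), Theorem 5).

(iii) For every function $g$, $\|e^{tL}g\|_4\le\|g\|_2$ when $t=(\log3)/(4\alpha)$ (Diaconis and Saloff-Coste (1996), Theorem 3.5).

Apply (iii) to $g=e^{-tL}G$. By (i), (ii) and $k(n-k)/n^2\ge\tau/2$,

$$\|G\|_4\le\exp\Big(\frac{tqn}{k(n-k)}\Big)\|G\|_2\le(2/\tau)^{C_0q}\|G\|_2.$$

Now (A.1) gives the assertion with $\gamma(q,\tau)=\frac14(\tau/2)^{4C_0q}$. □
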